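# A Scaled Modulus-Based Levenberg-Marquardt Method for Linear Complementarity Problems: Convergence without Boundedness Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Ma proved that their Levenberg-Marquardt method for the smoothed modulus equation of a linear complementarity problem satisfies $\liminf\|J_k^TF_k\|=0$. We change the step taken after a rejected unit step, using diagonal damping and a non-monotone Armijo search with tolerances $O(k^{-3})$. For a fixed smoothing parameter and arbitrary data and starting point, the new method satisfies $\sum\|J_k^TF_k\|<\infty$, its residual vectors converge, and each coordinate of its iterates converges in $[-\infty,\infty]$. Only $O(\varepsilon^{-p})$ iterates have gradient norm above $\varepsilon$, where $p<1$ depends only on the dimension and the constant depends on the instance. For monotone problems the residual norm tends to its global infimum, and the limiting residual is zero or certifies infeasibility. For the original method we prove the bound $O(\varepsilon^{-7/2})$, show that this exponent is attained, and give a strictly feasible monotone problem on which the method fails from an open set of starting points.

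**AMS subject classifications:** 90C33, 65K05, 65H10

**Key words:** Linear complementarity problem, modulus-based, Levenberg-Marquardt method, global convergence, gradient inequality at infinity.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem $\mathrm{LCP}(q,M)$ asks for $z,w\in\mathbb R^n$ with

$$w=Mz+q\ge0,\qquad z\ge0,\qquad z^Tw=0. \tag{1.1}$$

It is *feasible* if the two inequalities can be satisfied, *strictly feasible* if they can be satisfied strictly, and *monotone* if $M+M^T$ is positive semidefinite. Monotone problems include the optimality conditions of linear and convex quadratic programs [1].

Modulus-based methods [2] substitute $z=|x|+x$ and $w=|x|-x$ in (1.1). Smoothing the absolute value as in [3], with a fixed $r>0$, leads to

$$F_r(x):=(M+I)x+(M-I)(x^2+e^{-r})^{1/2}+q=0. \tag{1.2}$$

Huang and Ma [4] applied to (1.2) a Levenberg-Marquardt method with the non-monotone line search of Li and Fukushima [5]. Write $F_k=F_r(x_k)$ and $J_k=F_r'(x_k)$. Their main result [4, Theorem 4.1] says that, for arbitrary $M$ and $q$, an infinite run satisfies

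$$\liminf_{k\to\infty}\|J_k^TF_k\|=0. \tag{1.3}$$

For other Levenberg-Marquardt methods, $O(\varepsilon^{-2})$ iterations are known to give a gradient of norm at most $\varepsilon$ [6–9]. Ueda and Yamashita [6] reduced this to $O(\log\varepsilon^{-1})$ under a regularity assumption, which covers uniform $P$-functions. Cubic regularization of Newton's method needs $O(\varepsilon^{-3/2})$ iterations [10]. Gratton, Sim and Toint [11] showed that, on a fixed instance, many such bounds hold with $o$ in place of $O$.

Convergence of the whole sequence and summability of the gradients are usually derived from the Łojasiewicz inequality, as in Absil, Mahony and Andrews [12] and Attouch, Bolte and Svaiter [13]. These results, which are the closest to ours, require a finite accumulation point. For (1.2) that is a real restriction. If a monotone problem is not strictly feasible, then $\|F_r\|^2$ has no stationary point (Remark 2.1), so every sequence with $J_k^TF_k\to0$ tends to infinity. Gradient inequalities at infinity were studied in [14, 15], and limiting directions of unbounded continuous gradient trajectories in [16, 17].

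We remove the restriction by changing the damping matrix. Let $N(\varepsilon)$ be the number of indices $k$ with $\|J_k^TF_k\|>\varepsilon$. For fixed $r$ we prove the following results.

1. For all $M,q,x_0$, the new method (Algorithm 3.1) has $\sum\|J_k^TF_k\|<\infty$ and $N(\varepsilon)=O(\varepsilon^{-p})$ with $p=p(n)<1$. Moreover, $F_k$ converges in $\mathbb R^n$ and $x_k$ converges in $[-\infty,\infty]^n$ (Theorem 4.1).
2. For every monotone problem, feasible or not, it satisfies $\|F_k\|\to\inf\|F_r\|$ (Theorem 4.2). The method of [4] lacks this property even for strictly feasible monotone problems (Example 5.2).
3. Under the hypotheses of [4], the original method has $N(\varepsilon)=O(\varepsilon^{-7/2})$ (Theorem 4.3), and the exponent cannot be lowered (Example 5.1).

As in [11], these bounds are asymptotic for a fixed instance. Their constants depend on $M,q,r,x_0$ and the parameters, and we do not estimate them. They do not replace the polynomial bounds of interior-point methods for special matrix classes; see [18] for recent progress on those.

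Section 2 collects the tools and Section 3 states the method. Section 4 contains the convergence analysis, Section 5 the examples, and Section 6 some concluding remarks.

## 2. Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. Put $\tau=e^{-r}\in(0,1)$, $B=M-I$ and $F=F_r$. For $x\in\mathbb R^n$ define, componentwise,

$$s=(x^2+\tau)^{1/2},\qquad z=s+x,\qquad w=s-x .$$

Then $z,w>0$ and $z_iw_i=\tau$. Let $S,Z,W$ be the corresponding diagonal matrices, and let $D=\operatorname{diag}(x_i/s_i)$. We have

$$F=Mz-w+q,\qquad J:=F'=M+I+BD,\qquad JS=MZ+W. \tag{2.1}$$

In particular, $J$ is bounded on $\mathbb R^n$. Since $\min(z_i,w_i)\le\sqrt\tau$, the usual residual of (1.1) satisfies

$$\|\min(z,Mz+q)\|\le\sqrt{n\tau}+\|F\|. \tag{2.2}$$

By (2.1) and $ZW=\tau I$, every $y\in\mathbb R^n$ satisfies

$$\|SJ^Ty\|^2=\|ZM^Ty\|^2+\|Wy\|^2+2\tau\,y^TMy. \tag{2.3}$$

**Remark 2.1.** For a monotone problem, (2.3) shows that $J(x)$ is nonsingular for all $x$. Every stationary point of $\|F\|^2$ is then a zero of $F$, and a zero of $F$ gives a strictly feasible pair $(z,w)$.

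**Lemma 2.1.** *For $x,h\in\mathbb R^n$ let $\xi=s(x+h)-s(x)-Dh$. Then*

$$z(x+h)=z+ZS^{-1}h+\xi,\qquad w(x+h)=w-WS^{-1}h+\xi,\qquad F(x+h)=F+Jh+B\xi,$$

*and $\|\xi\|\le\|h\|^2/(2\sqrt\tau)$. If $\|S^{-1}h\|_\infty\le1/2$, then also*

$$\|\xi\|\le4\tau\,h^TS^{-3}h,\qquad \|D(x+h)-D(x)\|\le8\tau\|S^{-3}h\|.$$

*Proof.* The identities follow from $I+D=ZS^{-1}$ and $I-D=WS^{-1}$. The scalar function $s$ has $s'=x/s$ and $0<s''=\tau/s^3\le\tau^{-1/2}$. If $|h_i|\le s_i/2$, then $s\ge s_i/2$ between $x_i$ and $x_i+h_i$, so $s''\le8\tau/s_i^3$ there. Taylor's formula gives the estimates. $\square$

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is.

**Lemma 2.2.** ([19, 20])

(1) *Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals.*

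(2) *A semialgebraic subset of $(0,t_0)\times\mathbb R^n$ with a nonempty fibre over each $t$ contains the graph of a semialgebraic map $t\mapsto x(t)$.*

(3) *For small $t>0$, a semialgebraic function $f(t)$ is the sum of a convergent Puiseux series $\sum_{j\ge j_0}a_jt^{j/m}$, which may be differentiated termwise.*

We use three consequences of (3) as $t\downarrow0$. First, $tf'=O(|f|)$. Second, if $f$ is bounded, then $tf'=O(t^\beta)$ for some $\beta>0$. Third, if $f$ is unbounded, then $1/f=O(t^\beta)$ for some $\beta>0$.

**Lemma 2.3.** (Stewart [21], Todd [22]) *If $A$ has full row rank, then $\|\Gamma A^T(A\Gamma A^T)^{-1}\|$ is bounded uniformly over all positive diagonal matrices $\Gamma$.*

## 3. Proposed method

Write $\varphi=\|F\|$ and $g=J^TF$, with a subscript $k$ for evaluation at $x_k$. We keep the parameter of [4],

$$\lambda_k=\mu\varphi_k\ \text{ if }\varphi_k<1,\qquad \lambda_k=\mu\varphi_k^{1/\varphi_k}\ \text{ if }\varphi_k\ge1,$$

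and introduce

$$\Lambda_k=\tau S_k^{-3}+\nu_kS_k^{-2},\qquad \nu_k=\frac1{k+1}. \tag{3.1}$$

The first term of $\Lambda_k$ is the second derivative of the smoothing function. The second is an affine scaling in the spirit of Dikin [23], with a vanishing weight.

**Algorithm 3.1** (Scaled modulus-based Levenberg-Marquardt method).

*Step 0.* Choose $x_0\in\mathbb R^n$, $r,\mu>0$, $\sigma,\omega,\rho\in(0,1)$, and numbers $\eta_k\ge0$ with $\eta_k=O(k^{-3})$. Set $k=0$.

*Step 1.* If $g_k=0$, stop.

*Step 2.* Solve $(J_k^TJ_k+\lambda_kI)\hat d_k=-g_k$. If

$$\|F(x_k+\hat d_k)\|\le\omega\|F_k\|, \tag{3.2}$$

set $x_{k+1}=x_k+\hat d_k$ and go to Step 5.

*Step 3.* Solve

$$(J_k^TJ_k+\lambda_k\Lambda_k)d_k=-g_k. \tag{3.3}$$

*Step 4.* Set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with

$$\alpha\|S_k^{-1}d_k\|_\infty\le\tfrac12,\qquad \|F(x_k+\alpha d_k)\|^2\le(1+\eta_k)\|F_k\|^2+\sigma\alpha\,g_k^Td_k. \tag{3.4}$$

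*Step 5.* Increase $k$ by one and return to Step 1.

We call an iteration *full* if (3.2) holds, and *scaled* otherwise. The search in Step 4 is finite, because $\|F\|^2$ has derivative $2g_k^Td_k<0$ along $d_k$.

**Remark 3.1.** We refer to the method of [4] as *Algorithm HM*. It also uses Step 2, and it allows any positive summable $\{\eta_k\}$. When (3.2) fails, it sets $x_{k+1}=x_k+\alpha_k\hat d_k$, where $\alpha_k$ is the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with

$$\|F(x_k+\alpha\hat d_k)\|^2\le(1+\eta_k)\|F_k\|^2-\sigma_1\alpha^2\|\hat d_k\|^2-\sigma_2\alpha^2\|F_k\|^2, \tag{3.5}$$

and $\sigma_1,\sigma_2>0$ are fixed. The right side of the unit-step test is printed as $\omega d_k$ in [4, (3.10)]. We read it as in (3.2), as the proof of [4, Lemma 4.3] requires. The choice $\eta_k=2^{-k}$ made in [4] is admissible for both algorithms.

Both algorithms are analysed with stopping tolerance zero. With the test $\|g_k\|\le\varepsilon$ they would stop after at most $N(\varepsilon)$ iterations. A finite run is extended as a constant sequence. The theorems below are then immediate (use Remark 2.1 for Theorem 4.2), so we assume that $g_k\ne0$ for all $k$. The letters $C$ and $\gamma$ denote positive constants, independent of $k$, which may change from line to line.

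**Lemma 3.1.** *For either algorithm, $\varphi_k$ converges to some $c\ge0$, and $\gamma\varphi_k\le\lambda_k\le\mu\varphi_k$. If $j$ full iterations precede iteration $k$, then $\varphi_k\le C\omega^j$.*

*Proof.* We always have $\varphi_{k+1}\le(1+\eta_k)^{1/2}\varphi_k$, and a full iteration has $\varphi_{k+1}\le\omega\varphi_k$. Thus $\varphi_k/\prod_{i<k}(1+\eta_i)^{1/2}$ is nonincreasing and is at most $\omega^j\varphi_0$. The product converges, which proves the claims on $\varphi_k$. The bounds on $\lambda_k$ follow because $\varphi_k$ is bounded and $1\le\varphi^{1/\varphi}\le\varphi$ for $\varphi\ge1$. $\square$

**Lemma 3.2.** *Let $x_k$ be an iterate of either algorithm and let $\Lambda\in\{I,\Lambda_k\}$. Put $d=-(J_k^TJ_k+\lambda_k\Lambda)^{-1}g_k$ and $P=-g_k^Td$. Then*

$$\gamma\|g_k\|^2\le P\le\varphi_k^2,\qquad \|J_kd\|^2\le P,\qquad d^T\Lambda d\le CP/\varphi_k. \tag{3.6}$$

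*Moreover, there is $C_1>0$, independent of $k$, such that*

$$\|F(x_k+\alpha d)\|^2\le\varphi_k^2-\alpha P+C_1\alpha^2P \tag{3.7}$$

*for $\alpha\in(0,1]$, provided that $\alpha\|S_k^{-1}d\|_\infty\le1/2$ in the case $\Lambda=\Lambda_k$.*

*Proof.* We have $P=\|J_kd\|^2+\lambda_kd^T\Lambda d$, which gives the last two bounds in (3.6). Next, $P\le\varphi_k\|J_kd\|\le\varphi_k\sqrt P$. The lower bound on $P$ holds because the matrices $J_k^TJ_k+\lambda_k\Lambda$ are bounded.

For (3.7), note that

$$\|F_k+\alpha J_kd\|^2=\varphi_k^2-2\alpha P+\alpha^2\|J_kd\|^2\le\varphi_k^2-\alpha P.$$

By Lemma 2.1, $F(x_k+\alpha d)$ differs from $F_k+\alpha J_kd$ by at most $C\alpha^2d^T\Lambda d\le C\alpha^2P/\varphi_k$. Expanding the square and using $P\le\varphi_k^2$ gives (3.7). $\square$

For Algorithm 3.1 we define $d_k$ by (3.3) for every $k$, including full iterations, and put

$$\pi_k=-g_k^Td_k/\varphi_k .$$

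By (3.6), $0<\pi_k\le\varphi_k$ and

$$\|g_k\|^2+\|J_kd_k\|^2+d_k^T\Lambda_kd_k\le C\pi_k. \tag{3.8}$$

**Lemma 3.3.** *A scaled iteration of Algorithm 3.1 has $\alpha_k\ge\gamma\min\{1,(\nu_k/\pi_k)^{1/2}\}$. Every iteration satisfies*

$$\varphi_{k+1}\le\varphi_k-\gamma\min\{\pi_k,\nu_k\}+C\eta_k. \tag{3.9}$$

*Proof.* By (3.1) and (3.8), $\|S_k^{-1}d_k\|^2\le C\pi_k/\nu_k$. By (3.7), any $\alpha\le\min\{1,(1-\sigma)/C_1\}$ that satisfies the first condition in (3.4) also satisfies the second. This gives the bound on $\alpha_k$, and hence $\alpha_k\pi_k\ge\gamma\min\{\pi_k,\nu_k\}$.

Using $\sqrt{1+t}\le1+t/2$ in (3.4), we obtain

$$\varphi_{k+1}\le\varphi_k+\tfrac12\eta_k\varphi_k-\tfrac12\sigma\alpha_k\pi_k,$$

which proves (3.9) for scaled iterations. A full iteration has $\varphi_k-\varphi_{k+1}\ge(1-\omega)\varphi_k\ge(1-\omega)\pi_k$. $\square$

## 4. Convergence analysis

We first prove two gradient inequalities that hold on entire level sets, bounded or not. The device of following a curve of almost minimal gradients across the level sets is due to Kurdyka [24].

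**Lemma 4.1.** *There is $\theta\in(0,1/2]$, depending only on $n$, with the following property. For all $M,q,r$ and every $c\ge0$ there are $t_0,\gamma>0$ such that, whenever $t:=\varphi(x)-c\in(0,t_0)$,*

$$\nabla\varphi(x)^TH(x)^{-1}\nabla\varphi(x)\ge t^{2-\theta},\qquad\text{where } H(x):=\frac{J^TJ}{\varphi}+S^{-3}+\sqrt t\,S^{-2}, \tag{4.1}$$

*and*

$$\|\nabla\varphi(x)\|\ge\gamma t^2. \tag{4.2}$$

*Proof.* By Lemma 2.2(1), the level set $\{\varphi=c+t\}$ is either empty for all small $t>0$ or nonempty for all small $t>0$. Only the second case needs proof.

*Proof of (4.1).* Let $Q(x)$ be the left side of (4.1), and let $m(t)$ be its infimum on the level set. By Lemma 2.2 there is a Puiseux curve $x(t)$ with

$$\varphi(x(t))=c+t,\qquad Q(x(t))<m(t)+t^2.$$

Put $h=tx'(t)$, so that $\nabla\varphi^Th=t$. We estimate the three terms of $h^THh$, decreasing $\beta>0$ when necessary.

* We have $h_i=O(|x_i|)=O(s_i)$. Hence $\sqrt t\,h^TS^{-2}h=O(\sqrt t)$.
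* If $x_i(t)$ is bounded, then $h_i=O(t^\beta)$. Otherwise $1/s_i=O(t^\beta)$ and $h_i/s_i=O(1)$. In both cases $h_i^2/s_i^3=O(t^\beta)$.
* The map $t\mapsto F(x(t))$ is bounded and semialgebraic, and $Jh=t\frac{d}{dt}F(x(t))$. Thus $\|Jh\|$ is both $O(t^\beta)$ and $O(\varphi)$, so $\|Jh\|^2/\varphi=O(t^\beta)$.

Therefore $h^THh=O(t^\beta)$. The Cauchy-Schwarz inequality gives $Q(x(t))\ge t^2/(h^THh)\ge\gamma t^{2-\beta}$, and so $m(t)\ge\gamma t^{2-\beta}-t^2$. The Puiseux series of $m$ thus has a leading term $at^\kappa$ with $a>0$ and $\kappa<2$.

It remains to bound $2-\kappa$ from below in terms of $n$. The graph of $m$, as a function of $(M,q,\tau,c,t)$, is described by finitely many polynomials that depend only on $n$. For fixed $(M,q,\tau,c)$ the graph has empty interior in $\mathbb R^2$. It therefore lies in the zero set of the product of those specialized polynomials that are not identically zero. So $(t,m(t))$ satisfies a nonzero polynomial equation of degree at most some $N_0=N_0(n)$.

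Two distinct monomials $t^im^j$ and $t^{i'}m^{j'}$ of this equation must have the same order in $t$. Hence $\kappa=(i-i')/(j'-j)$, and $\kappa<2$ forces $\kappa\le2-1/N_0$. Thus (4.1) holds with $\theta=1/(2N_0)$.

*Proof of (4.2).* Let $m_1(t)$ be the infimum of $\|\nabla\varphi\|$ on the level set. Choose a Puiseux curve with $\varphi(x(t))=c+t$ and $\|\nabla\varphi(x(t))\|<m_1(t)+t^3$. For small $t$ the matrix $\Sigma=\operatorname{diag}(\operatorname{sign}x_i(t))$ is constant. With $J_\infty=M+I+B\Sigma$ we have

$$F(x)=J_\infty x+B(s-|x|)+q,\qquad J=J_\infty+B(D-\Sigma). \tag{4.3}$$

Both $F(x(t))$ and $s-|x|$ are bounded, so $J_\infty x(t)$ is bounded. Hence $J_\infty$ annihilates the vector coefficient of each negative power of $t$ in $x(t)$.

Write $x=\bar x+\tilde x$, where $\bar x$ consists of the finitely many terms with exponent less than $-1$. Then $J_\infty\bar x'=0$ and $\tilde x'=O(t^{-2})$. If $\bar x_i\not\equiv0$, then

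$$ts_i\to\infty,\qquad \bar x_i'=O(s_i/t),\qquad |D_{ii}-\Sigma_{ii}|\le\tau/s_i^2.$$

It follows that $J\bar x'=B(D-\Sigma)\bar x'\to0$. Consequently,

$$1=\frac{d}{dt}\varphi(x(t))=\frac{F^T}{\varphi}J\bar x'+\nabla\varphi^T\tilde x'\le o(1)+Ct^{-2}\|\nabla\varphi\|.$$

So $m_1(t)\ge\gamma t^2-t^3$ for small $t$, which proves (4.2). $\square$

**Theorem 4.1.** *Let $\theta=\theta(n)$ be as in Lemma 4.1. For arbitrary $M,q,x_0$ and fixed $r>0$, Algorithm 3.1 has the following properties, with constants depending on these data and on the parameters of Step 0.*

(1) *The gradients satisfy*

$$\sum_{j\ge k}\|J_j^TF_j\|^2=O(k^{-1-\theta}),\qquad \sum_{j\ge k}\|J_j^TF_j\|=O(k^{-\theta/2}),\qquad N(\varepsilon)=O\big(\varepsilon^{-2/(2+\theta)}\big).$$

(2) *We have $\sum\|F_{k+1}-F_k\|<\infty$, and each coordinate of $x_k$ converges in $[-\infty,\infty]$. The limits $v=\lim F_k$ and $J_*=\lim J_k$ exist, and $J_*^Tv=0$.*

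*Proof.* (1) Put $t_k=\varphi_k-c$ and $u_k=t_k+A_0\nu_k^2$. We have $\nu_k^2-\nu_{k+1}^2\ge\nu_k^3/4$ and $\eta_k=O(\nu_k^3)$. For a large constant $A_0$, (3.9) therefore gives

$$u_{k+1}\le u_k-\gamma\min\{\pi_k,\nu_k\}. \tag{4.4}$$

So $u_k$ decreases strictly to $0$.

Suppose that $k$ is large and $u_k\ge(2A_0+2)\nu_k^2$. Then $\nu_k^2\le u_k/2\le t_k<t_0$. In particular $\nu_k\le\sqrt{t_k}$, and so

$$J_k^TJ_k+\lambda_k\Lambda_k\preceq\max\{1,\mu\}\,\varphi_kH(x_k).$$

Since $g_k=\varphi_k\nabla\varphi(x_k)$, inequality (4.1) gives $\pi_k\ge\gamma t_k^{2-\theta}$. Hence there is $\gamma_1>0$ such that all these $k$ satisfy

$$u_{k+1}\le u_k-\gamma_1\min\{u_k^{2-\theta},\nu_k\}. \tag{4.5}$$

Now let $K$ be large and consider the indices $K\le k<2K$. If one of them has $u_k<(2A_0+2)\nu_k^2$, then $u_{2K}\le CK^{-2}$. Otherwise (4.5) holds for all of them. An index with $\nu_k<u_k^{2-\theta}$ lowers $u$ by at least $\gamma_1/(2K)$, so there are at most $2Ku_K/\gamma_1\le K/2$ such indices. At each remaining index, convexity gives

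$$u_{k+1}^{\theta-1}-u_k^{\theta-1}\ge(1-\theta)u_k^{\theta-2}(u_k-u_{k+1})\ge(1-\theta)\gamma_1 .$$

Thus $u_{2K}\le CK^{-1/(1-\theta)}$. In both cases $u_{2K}\le CK^{-1-\theta}$, and monotonicity yields $u_k=O(k^{-1-\theta})$.

By (4.4), $\min\{\pi_k,\nu_k\}=o(\nu_k)$. So $\pi_k\le\nu_k$ for large $k$, and summing (4.4) gives $\sum_{j\ge k}\pi_j=O(k^{-1-\theta})$. Applying the Cauchy-Schwarz inequality on the blocks $2^ik\le j<2^{i+1}k$, we get

$$\sum_{j\ge k}\sqrt{\pi_j}=O(k^{-\theta/2}). \tag{4.6}$$

The first two assertions now follow from (3.8). Finally, $N(\varepsilon)\le K+CK^{-1-\theta}\varepsilon^{-2}$ for every $K\ge1$, and we take $K=\lceil\varepsilon^{-2/(2+\theta)}\rceil$.

(2) For a scaled iteration, Lemma 2.1, (3.8) and $s_i\ge\sqrt\tau$ give

$$\|F_{k+1}-F_k\|+\|D_{k+1}-D_k\|\le C\sqrt{\pi_k}.$$

If iteration $k$ is the $j$th full iteration, then Lemmas 3.1 and 3.2 give $\|\hat d_k\|^2\le C\varphi_k\le C\omega^j$. Both $F$ and $D$ are globally Lipschitz, so the same sum of norms is at most $C\omega^{j/2}$.

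By (4.6), the increments of $F_k$ and $D_k$ are therefore summable. Hence $F_k$, $D_k$ and $J_k$ converge, and $J_*^Tv=\lim g_k=0$. The map $x\mapsto x/\sqrt{x^2+\tau}$ extends to a homeomorphism of $[-\infty,\infty]$ onto $[-1,1]$. Thus each coordinate of $x_k$ converges in $[-\infty,\infty]$. $\square$

For monotone problems the limit $v$ can be identified. Consider the polyhedron

$$\mathcal K=\{Mz-w+q:\ z\ge0,\ w\ge0\}.$$

It contains every value of $F$, and it contains $0$ exactly when (1.1) is feasible.

**Theorem 4.2.** *Let $M+M^T$ be positive semidefinite, and let $q$, $x_0$ and $r>0$ be arbitrary. Then the limit $v=\lim F_k$ of Algorithm 3.1 is the point of least norm in $\mathcal K$. In particular, $\|F_k\|\to\inf_x\|F(x)\|$. Moreover:*

(1) *If (1.1) is feasible, then $F_k\to0$, and $z_k=z(x_k)$ satisfies $\limsup\|\min(z_k,Mz_k+q)\|\le\sqrt n\,e^{-r/2}$.*

(2) *If (1.1) is strictly feasible, then $x_k$ converges Q-quadratically to a zero of $F$.*

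(3) *If (1.1) is infeasible, then $u=-v$ is a Farkas certificate: $u\ge0$, $M^Tu\le0$ and $q^Tu<0$. Also, $z_k/T_k\to\tau u$ for some positive numbers $T_k$ of exact order $k^2$.*

*Proof.* Since $\mathcal K$ is closed, $v\in\mathcal K$. If $v=0$, it has least norm. Suppose that $v\ne0$. By Lemma 3.1 all late iterations are scaled, and $\gamma\le\lambda_k\le C$. By Lemma 3.3 and $\pi_k\le\nu_k$, they also have $\alpha_k\ge\gamma$. We consider only these iterations and drop the index $k$ where convenient.

Put $a=S^{-1}d$, $y=F+Jd$ and $\Omega=S\Lambda S=\tau S^{-1}+\nu I$. By (3.8), $y_k\to v$. Multiplying (3.3) by $S$ gives

$$ZM^Ty+Wy=SJ^Ty=-\lambda\Omega a. \tag{4.7}$$

We have $\|\Omega a\|^2\le\|\Omega\|\,d^T\Lambda d\le C\pi$. All three terms on the right of (2.3) are nonnegative, so

$$\|ZM^Ty\|+\|Wy\|\le C\sqrt\pi,\qquad v^TMv=0. \tag{4.8}$$

Positive semidefiniteness now gives $(M+M^T)v=0$. Also $y^T(F-q)=z^TM^Ty-w^Ty\to0$ by (4.8), whence

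$$q^Tv=\|v\|^2. \tag{4.9}$$

We next determine the signs of $v$ and $M^Tv$ from the drift of the iterates. Let

$$\Theta=\nu\Omega^{-1},\qquad \delta=\|y-v\|+\sqrt\pi/\nu.$$

Since $\tau=z_iw_i$ and $z_i,w_i\le2s_i$, we have

$$0\le1-\Theta_{ii}\le\frac{\tau}{\nu s_i}\le\frac{2\min(z_i,w_i)}{\nu}.$$

With (4.8), this gives $\Theta y=v+O(\delta)$ and $\Theta M^Ty=M^Tv+O(\delta)$. Put $\zeta_1=\Theta Z^2M^Ty$ and $\zeta_2=\Theta W^2y$. Multiplying (4.7) by $\Theta Z$ and by $\Theta W$, we find

$$\lambda\nu Za=-\zeta_1-\tau v+O(\delta),\qquad \lambda\nu Wa=-\zeta_2-\tau M^Tv+O(\delta). \tag{4.10}$$

Now $MZa+Wa=Jd=O(\sqrt\pi)$ and $(M+M^T)v=0$. Hence (4.10) implies $M\zeta_1+\zeta_2=O(\delta)$. With $A=[M\ \ I]$ and $\Gamma=\operatorname{diag}(\Theta Z^2,\Theta W^2)$, we have

$$\begin{pmatrix}\zeta_1\\ \zeta_2\end{pmatrix}=\Gamma A^Ty=\Gamma A^T(A\Gamma A^T)^{-1}(M\zeta_1+\zeta_2).$$

By Lemma 2.3, both $\zeta_1$ and $\zeta_2$ are $O(\delta)$, uniformly in $k$.

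Set $b_k=\alpha_k/(\lambda_k\nu_k)$, which has exact order $k$. Lemma 2.1, (3.8) and (4.10) give

$$z_{k+1}-z_k=b_k\big(-\tau v+O(\delta_k)\big)+O(\pi_k),\qquad w_{k+1}-w_k=b_k\big(\tau M^Tv+O(\delta_k)\big)+O(\pi_k).$$

Let $T_K$ be the sum of $b_k$ over the late iterations $k<K$. It has exact order $K^2$. We have $\sum\pi_k<\infty$ and

$$\sum_{k<K}b_k\delta_k\le C\sum_{k<K}(k+1)\|y_k-v\|+C\sum_{k<K}(k+1)^2\sqrt{\pi_k}=o(K^2).$$

Here the first sum is $o(K^2)$ because $y_k\to v$, and the second by (4.6) and Kronecker's lemma. Therefore

$$z_K/T_K\to-\tau v,\qquad w_K/T_K\to\tau M^Tv. \tag{4.11}$$

As $z_K,w_K>0$, we conclude that $v\le0$ and $M^Tv\ge0$. By (4.9), every $f\in\mathcal K$ then satisfies $v^Tf\ge v^Tq=\|v\|^2$. Thus $v$ has least norm in $\mathcal K$.

Statement (1) now follows from (2.2), and (3) from (4.9) and (4.11).

For (2), take $\bar z>0$ with $\bar w=M\bar z+q>0$. Monotonicity gives $(z_k-\bar z)^T(w_k+F_k-\bar w)\ge0$, that is,

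$$z_k^T(\bar w-F_k)+\bar z^Tw_k\le n\tau+\bar z^T(\bar w-F_k).$$

Since $F_k\to0$, the sequences $z_k$, $w_k$ and $x_k$ are bounded. By Theorem 4.1, $x_k$ converges to a zero $x^*$ of $F$, and $J(x^*)$ is nonsingular by Remark 2.1. Hence $\varphi_k$ has the same order as $\|x_k-x^*\|$, and $\hat d_k=-J_k^{-1}F_k+O(\lambda_k\varphi_k)$. This gives $\|x_k+\hat d_k-x^*\|=O(\|x_k-x^*\|^2)$. Thus (3.2) holds for all large $k$, and the convergence is Q-quadratic. $\square$

Inequality (4.2) also sharpens (1.3) for the unmodified method.

**Theorem 4.3.** *For arbitrary $M,q,x_0$, fixed $r>0$ and any positive summable $\{\eta_k\}$, Algorithm HM satisfies*

$$\lim_{k\to\infty}\|J_k^TF_k\|=0,\qquad N(\varepsilon)=O(\varepsilon^{-7/2}),$$

*with a constant depending on these data and on the parameters.*

*Proof.* Use Lemma 3.2 with $\Lambda=I$. By (3.7), condition (3.5) holds as soon as

$$\alpha\big(C_1P+\sigma_1\|\hat d_k\|^2+\sigma_2\varphi_k^2\big)\le P.$$

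By (3.6), both $P$ and the expression in parentheses are bounded. So every line search returns $\alpha_k\ge\gamma P$.

If $\alpha_k\le1/(2C_1)$, then (3.7) gives $\varphi_k^2-\varphi_{k+1}^2\ge\alpha_kP/2\ge\gamma\|g_k\|^4$. If $\alpha_k>1/(2C_1)$ and $k$ is large, then (3.5) and $\eta_k\to0$ give $\varphi_k^2-\varphi_{k+1}^2\ge\gamma\varphi_k^2$. The latter bound also holds for full iterations. Since $\|g_k\|^4\le C\varphi_k^2$, all large $k$ satisfy

$$\varphi_{k+1}^2\le\varphi_k^2-\gamma\|g_k\|^4. \tag{4.12}$$

Thus $\Delta_k=\varphi_k^2-c^2$ eventually decreases strictly to $0$. By (4.2),

$$\Delta_k^2\le4\varphi_k^2(\varphi_k-c)^2\le C\varphi_k\|\nabla\varphi(x_k)\|=C\|g_k\|.$$

Hence $\Delta_{k+1}\le\Delta_k-\gamma\Delta_k^8$. Convexity gives $\Delta_{k+1}^{-7}-\Delta_k^{-7}\ge7\gamma$, so $\Delta_k=O(k^{-1/7})$. Summing (4.12), we obtain $g_k\to0$ and $N(\varepsilon)\le K+CK^{-1/7}\varepsilon^{-4}$ for large $K$. It remains to take $K=\lceil\varepsilon^{-7/2}\rceil$. $\square$

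## 5. Examples

We compare the two algorithms on two problems that can be analysed exactly. In both, $r>0$ is arbitrary.

**Example 5.1.** Let $n=1$, $M=0$, $q=-1$, $x_0=0$ and $\eta_k=2^{-k}$. Then $F=-(1+w)$ and $g=-(1+w)w/s$. For $x\ge0$, $|g|$ has exact order $s^{-2}$.

In Algorithm HM we have $0<\hat d_k\le|g_k|/\mu$, so $x_k$ increases. Only finitely many iterations are full, because $\varphi_k\ge1$. The function $\varphi^2=(1+w)^2$ is convex, so $\varphi_k^2-\varphi_{k+1}^2\le2\alpha_kg_k^2/\mu$. For the remaining iterations, (3.5) therefore yields

$$\sigma_2\alpha_k^2\le\eta_k+2\alpha_kg_k^2/\mu,\qquad\text{and so}\qquad \alpha_k\le C\big(g_k^2+\sqrt{\eta_k}\big).$$

Consequently $0\le s_{k+1}-s_k\le C(s_k^{-6}+\sqrt{\eta_k})$ for all $k$. These increments are bounded, and once $s_k$ exceeds $K^{1/7}$, the next $K$ of them add up to $O(K^{1/7})$. Hence $s_K=O(K^{1/7})$ and $|g_k|\ge\gamma(k+1)^{-2/7}$. For small $\varepsilon$, Algorithm HM thus needs at least $\gamma\varepsilon^{-7/2}$ iterations to reach $|g_k|\le\varepsilon$, and Theorem 4.3 is sharp.

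Changing the line search alone cannot give Theorem 4.1. For any step sizes in $(0,1]$ along $\hat d_k$ we have $s_{k+1}-s_k\le Cs_k^{-2}$. Then $s_k=O(k^{1/3})$, and at least $\gamma\varepsilon^{-3/2}$ iterations are needed.

For Algorithm 3.1, Theorem 4.2(3) shows that $s_k$ has exact order $k^2$. So $|g_k|$ has exact order $k^{-4}$, and $N(\varepsilon)=O(\varepsilon^{-1/4})$.

**Example 5.2.** Let

$$M=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\qquad A=\begin{pmatrix}12&-11\\220&-210\end{pmatrix},\qquad q=(1,2,0,0)^T.$$

The problem is monotone, and $z=(1,1,10^{-3},10^{-3})^T$ is strictly feasible. By Theorem 4.2, Algorithm 3.1 converges quadratically to a zero of $F$ from every starting point. We show that, on an open set of starting points, Algorithm HM has $\|F_k\|\ge2$ for all $k$.

Put $\Sigma=\operatorname{diag}(1,1,-1,-1)$, $\ell=(1,1,1,10)^T$ and $b=B^Tq=(-1,-2,10,200)^T$. Let $\Pi$ be the orthogonal projector onto $V=\operatorname{span}\{\ell,b\}$. Then

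$$J_\infty:=M+I+B\Sigma=2\begin{pmatrix}0&0\\A&I\end{pmatrix},\qquad \ker J_\infty=\Sigma V,\qquad J_\infty^Tq=0.$$

For $t_1\in(0,1/20)$, consider the cone of positive vectors and the vector field

$$\mathcal C=\{\beta(\ell-tb):\ \beta>0,\ 0\le t\le t_1\},\qquad G(u)=\Pi\,(b_i/u_i^2)_{i=1}^4 .$$

The field $G$ is homogeneous of degree $-2$ and has three properties.

* On $\mathcal C$ we have $u^TG(u)=\sum b_i/u_i\ge27/\beta>0$, because each $b_i/(\ell_i-tb_i)$ increases with $t$.
* $G$ points strictly into $\mathcal C$ on the edge $t=0$. Indeed, $\ell^T\ell=103$, $\ell^Tb=2007$, $\ell^TG(\ell)=27$ and $b^TG(\ell)=505$. The coefficient of $b$ in $G(\ell)$ thus has the sign of $103\cdot505-2007\cdot27=-2174$.
* $G$ points strictly into $\mathcal C$ on the edge $t=t_1$ if $t_1$ is close to $1/20$. Indeed, as $t_1\uparrow1/20$ this edge tends to the ray on which $u_4=0$. The direction of $G$ on the edge tends to that of $\Pi(0,0,0,1)^T$, whose fourth coordinate is positive.

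Fix such a $t_1$. For small $\delta>0$ and large $R\ge1/\delta$, let

$$\mathcal X=\{x:\ u:=\Pi\Sigma x\in\mathcal C,\ \ \|u\|\ge R,\ \ \|x-\Sigma u\|\le\delta\}.$$

On $\mathcal X$ the sign pattern of $x$ is $\Sigma$, and every $|x_i|$ has order $\|u\|$. The constants below do not depend on $\delta$ or $R$. By (4.3),

$$F=q+J_\infty x+O(R^{-1})=q+O(\delta),\qquad J=J_\infty+O(R^{-2}).$$

Hence $\|F\|\ge2$, $\mu\le\lambda\le2\mu$, and

$$\hat d=-(J_\infty^TJ_\infty+\lambda I)^{-1}J_\infty^TJ_\infty x+O(R^{-1})=O(\delta).$$

Consider a step $x+\alpha\hat d$ with any $\alpha\in(0,1]$. The vector $x-\Sigma u$ is the component of $x$ orthogonal to $\ker J_\infty$. After the step its norm is at most $(1-\gamma\alpha)\delta+C\alpha/R$, which is at most $\delta$ when $R$ is large.

For the other component, write $\lambda\hat d=-J^Ty$ with $y=F+J\hat d=q+O(\delta)$. We have $\Pi\Sigma J_\infty^T=0$ and $1-|x_i|/s_i=\frac{\tau}{2u_i^2}(1+O(R^{-1}))$. So $u$ changes by

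$$\alpha\Pi\Sigma\hat d=\frac\alpha\lambda\,\Pi(I-\Sigma D)B^Ty=\frac{\alpha\tau}{2\lambda}\Big(G(u)+O\big(\delta\|u\|^{-2}\big)\Big).$$

For small $\delta$, this increment has a positive inner product with $u$, so $\|u\|$ increases. By continuity and homogeneity, it also points inward throughout a fixed angular neighbourhood of each edge. Outside these neighbourhoods it is too short to leave $\mathcal C$, provided that $R$ is large.

Thus Algorithm HM never leaves $\mathcal X$, a set with nonempty interior. Conclusion (1.3) holds along these runs, although $\|F_k\|\ge2$ for all $k$.

## 6. Conclusions

For a fixed smoothing parameter, Algorithm 3.1 has summable gradients and convergent residuals on every linear complementarity problem, with an asymptotic complexity exponent below $1$. The corresponding sharp exponent of the original method is $7/2$. On monotone problems the new method also minimizes the merit function globally, which the original method can fail to do. For a general matrix we claim stationarity of the limit, and not that it solves (1.1). We have not estimated $\theta(n)$ or the dependence of the constants on $r$, and the practical performance of the method remains to be tested.
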